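# Level repulsion as spatial exclusion of eigenstates in the nonergodic phase of the β-ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonergodic phase of the β-ensemble, $\beta=N^{-\gamma}$ with $0<\gamma<1$, levels closer than a critical energy $E_c$ are regarded as uncorrelated because their eigenstates occupy different parts of the lattice. Yet these levels repel through the Vandermonde factor. We ask where their eigenstates are. Given a fixed number $n$ of such levels in the bulk, with gaps down to $e^{-O(1/\beta)}$, we prove that as $N\to\infty$ the positions of the eigenstates are independent apart from an explicit exclusion rule. The probability that independent positions obey the rule equals the limit of the Vandermonde factor. For two levels the rule is Mott's, and for every $n\ge3$ it contains irreducible $n$-body constraints. When the logarithms $\ln(E_c/\text{gap})$ are comparable, diverge, and are $o(N^{\min(\gamma,1-\gamma)})$, we also obtain the coarse-grained $n$-point correlation of the intensities, conditional on the levels. It is the probability that the rule holds after the positions are displaced by a Brownian motion.

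## I. Introduction

In a localized system, the energies of the eigenstates constrain their positions. Tunnelling splits the levels of two nearby states, so Mott argued that a small gap $\omega$ requires a separation of order $\ln(1/\omega)$ localization lengths [1]. For a weakly disordered chain, Gor'kov, Dorokhov and Prigara found that the correlation of the local density of states rises at this distance along an error function [2]. Ivanov *et al.* traced that profile to the log-normal tails of the wave functions [3]. On the rigorous side, Klein, Lenoble and Müller proved a Mott-type upper bound on the conductivity [4]. These works concern two levels, and we know of no corresponding formula for three or more.

The β-ensemble is a disordered chain whose joint density of levels is known exactly [5]:

$$
\mathrm P(\lambda_1,\dots,\lambda_N)\propto e^{-\sum_i\lambda_i^2/2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta. \tag{1}
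$$

For $\beta=N^{-\gamma}$ with $0<\gamma<1$, its bulk eigenstates are nonergodic [6]. Roy, Das, Ghosh and Khaymovich [7] describe this phase by cutting the chain into independent sub-blocks, each one localization length long. The level spacing of a sub-block is a critical energy $E_c$, about $N^\gamma$ mean spacings. In their picture, levels closer than $E_c$ come from different sub-blocks and are uncorrelated. A transition at $E_c$ has since been proved for linear statistics of the levels [8].

Equation (1), however, couples levels at every gap. How is this repulsion carried by states that sit in different places? We show that the Vandermonde factor of a cluster of close levels is the probability of a hard constraint on the positions of their eigenstates. We then resolve the boundary of the constraint, which extends the error-function law to any number of levels.

The closest rigorous precursor is Aggarwal's work on the Toda lattice [9]. He relates the first component of an eigenvector to its localization centre through a sum of terms $\ln|\lambda_i-\lambda_j|$, and our Eq. (7) has the same form. His relation holds for typical spectra of a homogeneous chain, with polylogarithmic errors. Here we condition on rare clusters, and need errors smaller than the square root of the logarithm of the inverse gap, however slowly that diverges.

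Section II fixes the model. Section III states the rule and the two theorems. Section IV expresses the eigenstates of a cluster through Gram determinants and estimates them. Section V proves the theorems, and Sec. VI discusses their scope.

## II. β-ensemble

Fix $0<\gamma<1$, and put $\beta=N^{-\gamma}$ and $\alpha=N\beta/2$. The Hamiltonian $H$ is the symmetric tridiagonal $N\times N$ matrix with independent entries

$$
H_{kk}\sim\mathcal N(0,1),\qquad H_{k,k+1}^2\sim\mathrm{Gamma}\big((N-k)\beta/2\big),\qquad H_{k,k+1}>0 .
$$

This is the chain of Ref. [7], unscaled and numbered from the end with the strongest hopping. Its levels follow Eq. (1). The squared first components of its eigenvectors are independent of the levels, and are distributed as $N$ independent $\mathrm{Gamma}(\beta/2)$ variables divided by their sum [5].

Fix $x\in(-1,1)$ and the bulk energy $E=2x\sqrt\alpha$. Define

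$$
k_*=(1-x^2)N,\qquad \xi(k)=2\beta(k_*-k),\qquad s(k)=\int_0^k\frac{dk'}{\xi(k')}=-\frac{\ln(1-k/k_*)}{2\beta}. \tag{2}
$$

The site $k_*$ is the turning point at energy $E$. Lemma 3 will show that $1/\xi(k)$ is the local growth rate of amplitudes, so $s$ measures distance in localization lengths. We take $E_c=\alpha^{-1/2}$; the mean level spacing is of order $\beta E_c$.

A *cluster* consists of a fixed number $n$ of distinct energies $y_i=y_i(N)$ with $|y_i-E|\le E_c/2$. Its logarithmic gaps are

$$
\ell_{ij}=\ln\frac{E_c}{|y_i-y_j|}\ge0 .
$$

We write $\mathbb P_y$ and $\mathbb E_y$ for the law and expectation of $H$ given $\lambda_1=y_1,\dots,\lambda_n=y_n$ in Eq. (1). The normalized eigenstate at $y_i$ is $\psi_i$. All limits are $N\to\infty$.

## III. Exclusion rule

For a symmetric array $d=(d_{ij})$ of nonnegative numbers, let $\mathcal A(d)$ be the set of $u\in\mathbb R^n$ with distinct coordinates such that

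$$
u_j-u_i>\sum_{m:\ u_i\le u_m<u_j}d_{mj}\qquad\text{whenever }u_i<u_j. \tag{3}
$$

With $u_i$ the positions in the coordinate $s$ and $d=\boldsymbol\ell=(\ell_{ij})$, this has a simple heuristic reading. The tunnelling amplitude from state $i$ to state $j$ is $e^{-(u_j-u_i)}$ in units of $E_c$. Each cluster state $m$ between them enhances it by the resonant factor $e^{\ell_{mj}}$. Equation (3) requires the result to be less than the gap $e^{-\ell_{ij}}$.

### A. Main results

**Theorem 1.** *Suppose that $\beta\ell_{ij}\to d_{ij}\in[0,\infty)$ for all $i\ne j$.*

*(a) Under $\mathbb P_y$, the measures $\sum_k\psi_i(k)^2\delta_{k/k_*}$ converge jointly in distribution to point masses at $1-e^{-2u_i}$. Here $u_1,\dots,u_n$ are independent standard exponential variables conditioned on $u\in\mathcal A(d)$.*

*(b) The conditioning event has probability*

$$
\mathcal P(d)=e^{-\sum_{i<j}d_{ij}}=\lim\prod_{i<j}|y_i-y_j|^\beta. \tag{4}
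$$

*(c) Let $\rho_n$ be the $n$-level correlation function. If two clusters $y,y'$, with limits $d,d'$, lie in a common interval of length $N^{-3}$, then $\rho_n(y)/\rho_n(y')\to\mathcal P(d)/\mathcal P(d')$.*

Thus the Vandermonde factor of the cluster cancels from the joint law of energies and positions, leaving the indicator of Eq. (3).

When $\beta\ell_{ij}\to0$, the excluded region is a vanishing fraction of the chain, and a local statement is needed. Put $\ell=\max\ell_{ij}$ and fix constants $c,C>0$. Take windows $I_i=(k_i,k_i']$, with $s_i=s(k_i)$, such that

$$
ck_*\le k_i\le(1-c)k_*,\quad |s_i-s_j|\le C\ell,\quad s(k_i')-s_i\sim W,\quad \ell^{c}\le W=o(\sqrt\ell).
$$

The one-level law of Theorem 1 gives $I_i$ the weight $\beta We^{-\beta s_i}(1+o(1))$. We therefore define

$$
R_n=\mathbb E_y\prod_{i=1}^n\frac{\sum_{k\in I_i}\psi_i(k)^2}{\beta We^{-\beta s_i}}. \tag{5}
$$

**Theorem 2.** *Let $n\ge2$, $\ell\to\infty$, $\beta\ell\to0$ and $\min\ell_{ij}\ge c\ell$, with windows as above.*

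*(a) If $(s_i)$ is at distance at least $c\ell$ from the boundary of $\mathcal A(\boldsymbol\ell)$, then $R_n=\mathbf 1\{(s_i)\in\mathcal A(\boldsymbol\ell)\}+o(1)$.*

*(b) If $\ell/\alpha\to0$, then uniformly in the windows, with $B$ a standard Brownian motion,*

$$
R_n=\mathbb P\Big[\big(s_i+B(s_i)\big)_{i\le n}\in\mathcal A(\boldsymbol\ell)\Big]+o(1). \tag{6}
$$

Here $\ell$ may diverge arbitrarily slowly. The theorem therefore reaches the gaps between the mean spacing and $o(E_c)$, which make up the correlation void of Ref. [7].

For $n=2$ and $r=|s_1-s_2|$, Eq. (6) becomes $\frac12[1+\operatorname{erf}((r-\ell)/\sqrt{2r})]+o(1)$. This is the profile of Refs. [2,3], whose unit of length is $\xi/2$. If all $\ell_{ij}$ are equal, Eq. (3) describes hard rods.

In general the rule does not reduce to pairs. For $n\ge3$, take $\ell_{1n}=n\lambda$ and all other $\ell_{ij}=\lambda+O(1)$, with $\lambda\to\infty$ and $\beta\lambda\to0$. Place $s_1<\dots<s_n$ equidistantly over a span $(2n-\frac52)\lambda$. The full cluster needs a span $(2n-2)\lambda$, whereas every proper subcluster obeys the rule with room to spare. Hence $R_n\to0$, although the correlation (5) of every proper subcluster of two or more levels tends to $1$.

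### B. Free coordinates

Call $d$ *ultrametric* if $d_{ij}\ge\min(d_{im},d_{mj})$ for all distinct $i,j,m$. For $e\in\mathbb R^n$, $t\in\mathbb R$ and $S\subset\{1,\dots,n\}$, set

$$
F_t(S)=\sum_{i\in S}(t-e_i)-\sum_{\{i,j\}\subset S}d_{ij}.
$$

The second part of the next lemma is the greedy property of ultrametrics, due to Bhargava and to Grinberg and Petrov [10].

**Lemma 1.** *The relation*

$$
u_j=e_j+\sum_{i:\ u_i<u_j}d_{ij} \tag{7}
$$

*defines, up to null sets, a volume-preserving bijection $e\mapsto u(e)$ from $\mathbb R^n$ to $\mathcal A(d)$, with $\min u_i=\min e_i$. If $d$ is ultrametric and $t\notin\{u_i\}$, the unique maximizer of $F_t$ is $\{i:u_i<t\}$.*

*Proof.* Label the indices so that $u_1<\dots<u_n$. By Eq. (7), the rule (3) is equivalent to

$$
e_j+\sum_{i<m}d_{ij}>u_m\qquad(j>m). \tag{8}
$$

This says that at step $m$, the index $m$ is the strict minimizer of $e_j+\sum_{i<m}d_{ij}$ among the indices not yet chosen. For $e$ outside finitely many hyperplanes, this greedy procedure has a unique outcome, and its successive minima increase. The map is thus a bijection. It is piecewise a translation, so it preserves volume.

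Now suppose that $S$ is not an initial segment. Let $m$ be its first missing index, and let $j>m$ be an element of $S$ with the largest $d_{jm}$. Ultrametricity gives $d_{ij}\ge d_{im}$ for every other $i>m$ in $S$. Together with Eq. (8), this shows that replacing $j$ by $m$ strictly increases $F_t$. Maximizers are therefore initial segments, and $F_t(\{1,\dots,m\})=\sum_{i\le m}(t-u_i)$. ∎

## IV. Eigenstates of a cluster

### A. Insertion of levels

Let $T$ be the tridiagonal matrix of size $M=N-n$ with the same $\beta$. Denote its diagonal by $a_k$ and its hoppings by $b_k$, so that $b_k^2\sim\mathrm{Gamma}(\alpha_k)$ with $\alpha_k=(M-k)\beta/2$. Take also independent variables $b_0^2\sim\mathrm{Gamma}(\alpha_0)$ and $w_i=e^{-2h_i}\sim\mathrm{Gamma}(\beta/2)$ for $i\le n$. Call the joint law $\mathbb P$. Each $h_i$ has density

$$
\frac{\beta\,e^{-\beta h}\exp(-e^{-2h})}{\Gamma(1+\beta/2)}=O(\beta). \tag{9}
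$$

Let $\nu$ be $b_0^2$ times the spectral measure of $T$ at site 1. By Sec. II, $\mathbb P_y$ is obtained in two steps. First reweight $\mathbb P$ by $\prod_i|\det(y_i-T)|^\beta$. Then let $H$ be the tridiagonal matrix whose spectral measure is proportional to $\nu+\sum_iw_i\delta_{y_i}$.

Let $p_k$ be the orthonormal polynomials of $\nu$, and define

$$
K_k(y,y')=\sum_{j<k}p_j(y)p_j(y'),\quad D_k(S)=\det[K_k(y_i,y_j)]_{i,j\in S},\quad L_i(k)=\tfrac12\ln K_k(y_i,y_i).
$$

Adding point masses to a measure is Uvarov's transformation [11]. For $k\le M$, let $\Phi$ be the $n\times k$ matrix with entries $\sqrt{w_i}\,p_{j-1}(y_i)$, and let $G=\Phi\Phi^{\mathsf T}$. The Gram matrix of $p_0,\dots,p_{k-1}$ for the enlarged measure is $1+\Phi^{\mathsf T}\Phi$. The components of $\psi_i$ are $\sqrt{w_i}$ times the new orthonormal polynomials at $y_i$. Therefore

$$
Q_i(k):=\sum_{j\le k}\psi_i(j)^2=[G(1+G)^{-1}]_{ii}=\sum_{S\ni i}\pi_k(S),\qquad \pi_k(S)=\frac{D_k(S)\prod_{j\in S}w_j}{\det(1+G)}. \tag{10}
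$$

Here $\pi_k$ is a probability distribution on subsets, by the expansion of $\det(1+G)$ in principal minors.

The next bound depends on one weight only. It will control all configurations in which the states hybridize.

**Lemma 2.** *Let $n\le k<k'\le M$. Put $\tau=D_{k'}(\{1,\dots,n\})/D_k(\{1,\dots,n\})$ and $c_{S,i}=\frac12\ln[D_k(S)/D_k(S\setminus i)]$. Then*

$$
0\le Q_i(k')-Q_i(k)\le\min\Big\{1,\ 2^n\tau\sum_{S\ni i}e^{-2|h_i-c_{S,i}|}\Big\}. \tag{11}
$$

*The integral of the right side over $h_i$ is $O(1+\ln\tau)$.*

*Proof.* Let $G'\ge G$ be the matrix at $k'$. The eigenvalues of $G^{-1}G'$ are at least 1 and have product $\tau$, so $G'\le\tau G$. Hence

$$
(1+G)^{-1}-(1+G')^{-1}\le\tau G(1+G)^{-2}.
$$

Differentiating the principal minor expansion gives $\operatorname{adj}(1+G)|i\rangle=\sum_{S\ni i}\operatorname{adj}(G_S)|i\rangle$, with each term extended by zero outside $S$. Moreover, $\|G^{1/2}\operatorname{adj}(G_S)|i\rangle\|^2=\det G_S\det G_{S\setminus i}$. By the Cauchy–Schwarz inequality,

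$$
[G(1+G)^{-2}]_{ii}\le2^n\sum_{S\ni i}\pi_k(S)\,\pi_k(S\setminus i).
$$

Each product is at most the ratio of its smaller factor to its larger one, which is $e^{-2|h_i-c_{S,i}|}$. ∎

### B. Localization length

Fix a small $\kappa>0$, and consider sites $k\le\bar k=\lfloor(1-\kappa)k_*\rfloor$, where $\xi(k)\asymp\alpha$. Let $\mathcal F_k$ be generated by $a_1,\dots,a_k$ and $b_0,\dots,b_{k-1}$. We write $X=O_*(t)$ if $\|X\|_{L^q(\mathbb P)}\le C_qt$ for every $q$ and all large $N$. Constants $c,C$ may change from line to line.

Let $\Omega$ be the event that all $|a_k|$ and all $|b_k-\sqrt{\alpha_k}|$ are at most $\alpha^{1/4}$. Its complement has probability $O(N^{-q})$ for every $q$, and $\|T\|\le3\sqrt\alpha$ on $\Omega$.

We use Prüfer variables with phase averaging, as in Refs. [12,13]. The polynomials obey

$$
b_kp_k=(y-a_k)p_{k-1}-b_{k-1}p_{k-2}, \tag{12}
$$

with $p_{-1}=0$ and $p_0=1/b_0$. Put $v_k^2=4\alpha_k-E^2=\xi(k)-2n\beta$ and $z_k=(E+\mathrm iv_k)/2=\sqrt{\alpha_k}\,e^{\mathrm i\theta_k}$. The angle $\theta_k$ stays away from $0$ and $\pi$. For a real solution of Eq. (12), define

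$$
\zeta_k=|\zeta_k|e^{\mathrm i\varphi_k}=\sqrt{2/v_k}\,(b_kp_k-\bar z_kp_{k-1}),\qquad\text{so that}\quad p_{k-1}=\sqrt{2/v_k}\,\operatorname{Im}\zeta_k .
$$

The Christoffel–Darboux identity reads

$$
\operatorname{Im}\big[\zeta_k(y)\overline{\zeta_k(y')}\big]=(y'-y)K_k(y,y'). \tag{13}
$$

**Lemma 3.** *Let $|y-E|\le E_c$, $j<k\le\bar k$ and $\sigma=s(k)-s(j)$. Take a nonzero solution with $\zeta_j$ measurable in $\mathcal F_j$, and put $Z_m=\ln|\zeta_m/\zeta_j|-s(m)+s(j)$.*

*(a) $\max_{j\le m\le k}|Z_m|=O_*(\sqrt{1+\sigma}+\sigma\alpha^{-1/2})$.*

*(b) If $\sigma\to\infty$ and $\sigma/\alpha\to0$, then $Z_m/\sqrt\sigma$, in the time $[s(m)-s(j)]/\sigma$, converges to standard Brownian motion.*

*(c) The ratio $\Lambda_k=\sum_{m=j}^{k-1}p_m^2/(\sqrt\alpha\,|\zeta_k|^2)$ satisfies $\ln_+\Lambda_k=O_*(1)$. If $k-j\ge\alpha$, then also $\mathbf 1_\Omega\ln\Lambda_k=O_*(1)$.*

*Proof.* One step of Eq. (12) preserves area, so

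$$
\zeta_{m+1}=e^{\mathrm i\theta_m}(U_m\zeta_m+V_m\bar\zeta_m),\qquad |U_m|^2-|V_m|^2=1,
$$

with coefficients independent of $\mathcal F_m$. Write $b_m=\sqrt{\alpha_m}\,e^{\eta}$. Then $-\mathbb E\eta$ and $\mathbb E\eta^2$ both equal $1/(4\alpha_m)+O(\alpha^{-2})$. Expanding the step gives

$$
U_m=1+O_*(\alpha^{-1/2}),\qquad V_m=\frac{a_{m+1}e^{-2\mathrm i\theta_m}+2\eta\bar z_m}{\mathrm iv_m}+O_*(\alpha^{-1}).
$$

For $r=V_m/U_m$, a second-order expansion yields, up to $O(\alpha^{-3/2})$,

$$
\mathbb E|r|^2=\frac2{v_m^2},\qquad \mathbb Er^2=-\frac{e^{-2\mathrm i\theta_m}(1+e^{-2\mathrm i\theta_m})}{v_m^2},\qquad \mathbb Er=\frac{f(m/N)}\alpha,
$$

where $f$ is bounded and Lipschitz, uniformly in $N$ and $y$. The increment of $\ln|\zeta_m|$ is

$$
\operatorname{Re}(re^{-2\mathrm i\varphi_m})+\tfrac12|r|^2-\tfrac12\operatorname{Re}(r^2e^{-4\mathrm i\varphi_m})+O(|V_m|^3).
$$

Its conditional mean and variance are therefore both $v_m^{-2}+O(\alpha^{-3/2})$, plus real parts of terms

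$$
\alpha^{-1}f_l(m/N)\,(1-e^{-2\mathrm il\theta_m})\,e^{-2\mathrm il\varphi_m},\qquad l=1,2,
$$

with bounded Lipschitz $f_l$. This includes the band centre, because the factor $1+e^{-2\mathrm i\theta_m}$ in $\mathbb Er^2$ divides $1-e^{-4\mathrm i\theta_m}$.

We have $e^{\mathrm i\varphi_{m+1}}=e^{\mathrm i(\varphi_m+\theta_m)}+O_*(\alpha^{-1/2})$. Summation by parts then bounds the maximal partial sum of the oscillating terms by $O_*((1+\sigma)\alpha^{-1/2})$. Up to errors of this size, $Z_m$ is a martingale with increments $O_*(\alpha^{-1/2})$ and predictable variance $s(m)-s(j)$. Burkholder's inequality gives (a), and the martingale functional central limit theorem gives (b).

For (c), note that $\ln\Lambda_k\le C+2Y$, where

$$
Y=\max_{j\le m\le k}\big\{\ln|\zeta_m/\zeta_k|+\tfrac12[s(k)-s(m)]\big\}.
$$

Apply (a) to the last $l\alpha$ sites for each $l\le C/\beta$. Markov's inequality gives $\mathbb EY^q\le C\sum_l l^q(l^{-q'/2}+\alpha^{-q'/2})$ for any $q'>q$. This is bounded for large $q'$, since $\alpha$ and $1/\beta$ are powers of $N$.

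On $\Omega$, consecutive phases satisfy $\sin^2\varphi_m+\sin^2\varphi_{m+1}\ge c$. Thus $\Lambda_k\ge c\min_{k-\alpha\le m\le k}|\zeta_m/\zeta_k|^2$, and (a) completes the proof. ∎

The fluctuations of the hopping supply half of the growth rate $1/\xi$ and cancel the band-centre anomaly. Such a balance of the two kinds of disorder is discussed in Ref. [14].

Since $\sqrt\alpha\,|\zeta_0|^2\asymp1$, part (c) gives, on $\Omega$ and for $\alpha\le k\le\bar k$,

$$
L_i(k)=\ln|\zeta_k(y_i)/\zeta_0|+O_*(1). \tag{14}
$$

**Lemma 4.** *On $\mathcal F_{\bar k}$, the density of $\mathbb P_y$ with respect to $\mathbb P$ tends to 1 in $L^2$.*

*Proof.* Put $k=\bar k$ and $X(y)=(b_kp_k,p_{k-1})$. Expanding the determinant at the bond $(k,k+1)$ gives

$$
\det(y-T)=b_0\cdots b_{k-1}\,X(y)\cdot X'(y),
$$

where the vector $X'(y)$ is independent of $\mathcal F_k$. Let $\vartheta_i$ be the angle between $X(y_i)$ and $X'(y_i)$. The density is proportional to $\Xi\chi$, where

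$$
\Xi=\prod_i\big(b_0\cdots b_{k-1}|X(y_i)|\big)^\beta,\qquad \chi=\frac{\mathbb E\big[\prod_i(|X'(y_i)|\,|\cos\vartheta_i|)^\beta\,\big|\,\mathcal F_k\big]}{\mathbb E\prod_i|X'(y_i)|^\beta}\le1 .
$$

We have $|X|^\beta=(1+o(1))|\zeta_k/\zeta_0|^\beta$ and $\operatorname{Var}(\beta\sum_{m<k}\ln b_m)=O(\beta)$. By Lemma 3(a), a deterministic multiple of $\Xi$ tends to 1 in probability. For $0<t\le1$, the conditional means of $|\zeta_{m+1}/\zeta_m|^t$ and $(b_m/\sqrt{\alpha_m})^t$ are at most $1+Ct/\alpha$. Taking $t=q\beta$ and using $N\beta/\alpha=2$ bounds all moments of that multiple of $\Xi$.

It remains to show that $\mathbb E\chi\to1$. The ratios $t_m=b_mp_m/p_{m-1}=y-a_m-b_{m-1}^2/t_{m-1}$ have densities at most 1. Hence $|t_k|\le N^3$ with probability $1-o(1)$, and on this event the direction of $X$ has density $O(N^6)$. Uniformly in $X'$, we get $|\cos\vartheta_i|\ge N^{-7}$ with probability $1-o(1)$. Finally, $N^{-7\beta}\to1$. ∎

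### C. Gram determinants

In this subsection $\ell\to\infty$ is any sequence with $\max\ell_{ij}\le\ell=O(1/\beta)$. Call an event *likely* if it fails under $\mathbb P$ with probability $O(\ell^{-q})$ for every $q$.

Fix $\varepsilon\in(0,1)$. Over $O(\ell)$ localization lengths, it is likely that $|Z_m|\le\ell/10$, and that the logarithms bounded in Lemma 3(c) are at most $\ell^\varepsilon/2$ at all sites. For the latter, take a union bound over $O(\ell)$ blocks of $\alpha$ sites. Within a block, $\sum p_m^2$ is monotone and $\ln|\zeta_m|$ varies by $O_*(1)$.

**Proposition 5.** *Let $\kappa N\le k\le\bar k$. It is likely that, for all $S$,*

$$
\tfrac12\ln D_k(S)=\sum_{i\in S}L_i(k)-\sum_{\{i,j\}\subset S}\ell_{ij}+O(\ell^\varepsilon). \tag{15}
$$

*Proof of the lower bound.* We multiply a reproducing kernel by a peaked polynomial, a standard device for Christoffel functions [15]. The ratio $D_k(S\setminus i)/D_k(S)$ is the minimum of $\int f^2d\nu$ over polynomials of degree less than $k$ with $f(y_i)=1$ and $f(y_j)=0$ for $j\in S\setminus i$.

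Let $m$ be the largest odd integer not exceeding $\alpha$, and put $k^-=k-nm$. The function

$$
J(\lambda)=\frac{\sin(m\arcsin t)}{mt},\qquad t=\frac{\lambda-y_i}{6\sqrt\alpha},
$$

is a polynomial of degree $m-1$ with $J(y_i)=1$. On $\Omega$ it satisfies $|(\lambda-y_j)J(\lambda)|\le8E_c$ on the support of $\nu$. The choice

$$
f(\lambda)=\frac{K_{k^-}(\lambda,y_i)}{K_{k^-}(y_i,y_i)}\prod_{j\in S\setminus i}\frac{(\lambda-y_j)J(\lambda)}{y_i-y_j}
$$

has $\int f^2d\nu\le e^{-2L_i(k^-)}\prod_j64e^{2\ell_{ij}}$. Adding the elements of $S$ one at a time, we obtain on $\Omega$

$$
\tfrac12\ln D_k(S)\ge\sum_{i\in S}L_i(k^-)-\sum_{\{i,j\}\subset S}\ell_{ij}-C. \tag{16}
$$

By Eq. (14) and Lemma 3(a), $L_i(k)-L_i(k^-)=O_*(1)$ on $\Omega$.

*Proof of the upper bound.* Put $\delta=E_ce^{-\ell^\varepsilon}$, and cut $S$ at every gap larger than $\delta/(2n)$. By Fischer's inequality, $D_k(S)$ is at most the product of the determinants of the pieces. Pairs in different pieces have $\ell_{ij}=O(\ell^\varepsilon)$. We may thus assume that the energies of $S$ lie within $\delta/2$ of one of them, say $y_1$.

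The quantity $D_k(S)^{1/2}e^{-\sum_{i\in S}L_i(k)}$ is the volume spanned by the normalized vectors $p(y_i)=(p_0,\dots,p_{k-1})(y_i)$. We bound it in three steps, on likely events.

*Step 1: discard the distant sites.* Choose a site $j$ with $\sigma=s(k)-s(j)=n^2\ell+o(1)$. If there is none, take $j=0$ and $\tilde p=p$, and skip this step. Let $\tilde p$ solve Eq. (12) from $\tilde p_{j-1}=0$, $\tilde p_j=1/b_j$, and set it to zero at earlier indices.

At energy $y_i$, the Wronskian $\operatorname{Im}(\zeta_m\overline{\tilde\zeta_m})$ is constant for $m\ge j$. Hence there is a real $R$ with

$$
|\zeta_k-R\tilde\zeta_k|\le|\zeta_j||\tilde\zeta_j|/|\tilde\zeta_k|\le|\zeta_j|e^{-\sigma+\ell/10}.
$$

Apply Lemma 3(a) to two basis solutions at the start of each block of $\alpha$ sites. This bounds every transfer matrix from $m\in[j,k]$ to $k$ by $Ce^{\sigma+\ell/5}$. The inverse matrices have the same norms, so $|\zeta_m-R\tilde\zeta_m|\le C|\zeta_j|e^{3\ell/10}$ throughout $[j,k]$.

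Lemma 3(c) controls the sites before $j$, and we get

$$
\|p-R\tilde p\|\le\alpha^{1/4}|\zeta_j|e^{\ell/2},\qquad \|p\|\ge\alpha^{1/4}|\zeta_j|e^{\sigma-\ell/2}.
$$

Replacing $p$ by $\tilde p$ therefore changes the normalized volume by $O(e^{-(n^2-1)\ell})$. This is $O(e^{-\sum\ell_{ij}})$.

*Step 2: find a spectral gap.* Let $y_\pm=y_1\pm\delta$. Equation (13) and Lemma 3(c), applied to $\tilde p$, give

$$
|\sin(\tilde\varphi_m(y_+)-\tilde\varphi_m(y_-))|\le2\delta\sqrt\alpha\,e^{\ell^\varepsilon/2}=o(1)\qquad(j\le m\le k).
$$

Take the phases continuous in $y$. Their difference vanishes at $m=j$ and, on $\Omega$, changes by $o(1)$ per step. It is therefore $o(1)$ at $m=k$. By Eq. (13), $\tilde\varphi_k$ is monotone in $y$, so it varies by $o(1)$ on $[y_-,y_+]$.

We can thus choose a real $t$ such that

$$
b_k\tilde p_k-t\tilde p_{k-1}=\sqrt{2/v_k}\,\operatorname{Im}[(z_k-t)\tilde\zeta_k]
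$$

has no zero on $[y_-,y_+]$. Let $T'$ be the block of $T$ on the sites $j+1,\dots,k$, with $t$ added to its last diagonal entry. The eigenvalues of $T'$ are the zeros of this polynomial. Hence $\|(y_i-T')^{-1}\|\le2/\delta$ for $i\in S$.

*Step 3: take divided differences.* The vector $\tilde p(y_i)$ is proportional to $f_i=(y_i-T')^{-1}|k\rangle$. Number the elements of $S$ from 1. The divided difference of $f_1,\dots,f_l$ is $\pm\prod_{i\le l}(y_i-T')^{-1}|k\rangle$, and has norm at most $(2/\delta)^{l-1}\|f_l\|$.

Passing to divided differences extracts the Vandermonde determinant from the volume. By Hadamard's inequality, the normalized volume is at most

$$
\prod_{\{i,i'\}\subset S}\frac{2|y_i-y_{i'}|}\delta=\exp\Big[-\sum_{\{i,i'\}\subset S}\ell_{ii'}+O(\ell^\varepsilon)\Big].\qquad∎
$$

## V. Spatial correlation

### A. Proof of Theorem 1

The triangle inequality gives $\ell_{ij}\ge\min(\ell_{im},\ell_{mj})-\ln2$, so $d$ is ultrametric. Fix $t>0$, let $k=\lfloor k_*(1-e^{-2t})\rfloor$, and take $\kappa$ small. By Lemma 4 we may work under $\mathbb P$.

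Lemma 3(a) and Eq. (14) give $\beta L_i(k)\to t$ in probability. Put $e_i=\beta h_i$. By Eq. (9), these variables converge in total variation to independent standard exponentials. Proposition 5 with $\ell=C/\beta$ gives, in probability,

$$
\frac\beta2\ln\Big[D_k(S)\prod_{i\in S}w_i\Big]-F_t(S)\to0 .
$$

Thus $\pi_k$ concentrates on the maximizer of $F_t$. By Eq. (10) and Lemma 1,

$$
Q_i(k)-\mathbf 1\{u_i(e)<t\}\to0
$$

in probability, for every $t>0$. Since $Q_i$ is a distribution function, this proves convergence to point masses.

The map $e\mapsto u$ preserves volume and the minimum coordinate, and $\sum u_i=\sum e_i+\sum_{i<j}d_{ij}$. The limiting density of $u$ on $\mathbb R_+^n$ is therefore

$$
e^{\sum_{i<j}d_{ij}}\,\mathbf 1_{\mathcal A(d)}(u)\prod_ie^{-u_i}.
$$

This proves (a), and its normalization proves (b).

For (c), Eq. (1) gives

$$
\rho_n(y)\propto e^{-\sum y_i^2/2}\,\mathcal C(y)\prod_{i<j}|y_i-y_j|^\beta,\qquad \mathcal C(y)=\mathbb E\prod_i|\det(y_i-T)|^\beta .
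$$

The Gaussian factors of $y$ and $y'$ have ratio $1+o(1)$. Each determinant is affine in $a_k$. Under $\mathbb P_y$, the conditional density of $a_k$ given the other entries is therefore proportional to $e^{-a^2/2}\prod_i|a-t_i|^\beta$ for some $t_i$. This density is bounded uniformly in the $t_i$.

Wegner's estimate [16] then bounds the mean number of eigenvalues of $T$ in any interval $I$ by $CN|I|$. With $\mathbb P_y$-probability $1-o(1)$, none lies within $N^{-2}$ of the clusters. In that case $|\det(y_i'-T)/\det(y_i-T)|\ge(1-1/N)^N$. Hence $\mathcal C(y')/\mathcal C(y)\ge1-o(1)$. Exchanging $y$ and $y'$ and using (b) completes the proof. ∎

### B. Proof of Theorem 2

Take $\kappa$ small and $\varepsilon$ small enough that $\ell^\varepsilon=o(W)$. Choose a grid of $O(\ell)$ sites, with spacing at most $\alpha$, that spans the windows and contains their endpoints. Let $\mathcal G\subset\Omega$ be the event on which:

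- Eq. (15) holds at all grid sites;
- every $L_i$ increases by at most $\ell^\varepsilon$ between neighbouring grid sites;
- $L_1(k_i')-L_1(k_i)=W(1+o(1))$ for all $i$.

By Proposition 5, Lemma 3 and Eq. (14), $\mathcal G$ is likely.

*A common coordinate.* On $\mathcal G$, Eq. (15) for $S=\{1,i\}$ shows that the normalized vectors $p(y_1)$ and $\pm p(y_i)$ differ by $O(e^{-c\ell/2})$ at each grid site. Restricting both to the preceding grid site shows that $L_i-L_1$ changes by $O(e^{-c\ell/3})$. Hence $L_i=L_1+t_i+o(1)$ on the whole grid, with $t_i$ independent of the site.

Put $e_i=h_i-t_i$. Define $d_{ij}$ like $\ell_{ij}$, but with $|y_i-y_j|$ replaced by the largest gap between consecutive cluster levels from $y_i$ to $y_j$. Then $d$ is ultrametric and $0\le d_{ij}-\ell_{ij}\le\ln n$. At the endpoints of the windows,

$$
\tfrac12\ln\Big[D_k(S)\prod_{i\in S}w_i\Big]=F_{L_1(k)}(S)+O(\ell^\varepsilon). \tag{17}
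$$

*Integration over the weights.* Let $\Pi(h)=\prod_i[Q_i(k_i')-Q_i(k_i)]$. Apply Lemma 2 to each window; on $\mathcal G$ we have $\ln\tau=O(W)$. Let $\mathcal B$ be the set where every $h_i$ is within $C'W$ of one of the numbers $c_{S,i}$ of its window, with $C'$ large. It has volume $O(W^n)$. By Eq. (11), the integral of $\Pi$ outside $\mathcal B$ is $o(1)$.

Remove from $\mathcal B$ the slabs on which two values $F_{L_1(k)}(S)$ differ by less than $C'\ell^\varepsilon$ at some endpoint $k$. Their volume is $O(\ell^\varepsilon W^{n-1})=o(W^n)$. On the rest of $\mathcal B$, Eqs. (10) and (17) and Lemma 1 give

$$
\Pi(h)=\mathbf 1\{u(e)\in\square\}+o(1),\qquad \square=\prod_i[L_1(k_i),L_1(k_i')].
$$

By Eqs. (7) and (15), this indicator vanishes outside $\mathcal B$. Since $e\mapsto u$ preserves volume,

$$
\int\Pi\,dh=\operatorname{vol}(\square\cap\mathcal A(d))+o(W^n)\qquad\text{on }\mathcal G. \tag{18}
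$$

With probability $1-o(1)$, every $h\in\mathcal B$ satisfies $h_i=L_i(k_i)+O(\ell)=s_i+o(1/\beta)$. There the joint density from Eq. (9) is $(1+o(1))\prod_i\beta e^{-\beta s_i}$.

*Exceptional events.* The conditional mean $\mathbb E[\Pi\mid\mathcal F_{\bar k}]$ is $O((\beta W)^n)$ on $\mathcal G$. On $\Omega$, Hadamard's inequality and Eq. (16) give $\ln\tau=O_*(\ell)$, so Lemma 2 bounds the conditional mean by $O_*((\beta\ell)^n)$. Outside $\Omega$ it is at most 1.

After division by $(\beta W)^n$, the conditional mean is thus bounded in $L^2$, and the complement of $\mathcal G$ contributes $o(1)$. Lemma 4 lets us replace $\mathbb P_y$ by $\mathbb P$, and Eq. (18) yields

$$
R_n=\mathbb E\,\frac{\operatorname{vol}(\square\cap\mathcal A(d))}{\operatorname{vol}\square}+o(1). \tag{19}
$$

*Position of the box.* The set $\mathcal A(d)$ is invariant under a common shift of all coordinates. Up to such a shift, Lemma 3(a) and Eq. (14) place the corner of $\square$ at $(s_i)+o(\ell)$ in probability. Since $0\le d_{ij}-\ell_{ij}\le\ln n$, this proves (a).

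If $\ell/\alpha\to0$, Lemma 3(b) shows that the displacement of the corner, on the scale $\sqrt\ell$ and up to a common shift, has asymptotically the law of $(B(s_i))$. The boundary of $\mathcal A(\boldsymbol\ell)$ lies in finitely many hyperplanes $u_j-u_i=t$, with $t\ge c\ell$. Pass to a subsequence on which all $(s_j-s_i)/\ell$ converge and all $(s_j-s_i-t)/\sqrt\ell$ converge in $[-\infty,\infty]$.

Whenever one of the latter limits is finite, the corresponding Brownian increment has variance of order $\ell$. The limiting Gaussian law thus gives no mass to the boundary. The side $W=o(\sqrt\ell)$ of the box and the bounded difference $d-\boldsymbol\ell$ are negligible, and Eq. (19) becomes Eq. (6). Every sequence of windows has such a subsequence, so the convergence is uniform. ∎

## VI. Discussion

Levels closer than $E_c$ do come from different sub-blocks, as proposed in Ref. [7], but those sub-blocks cannot be chosen freely. They must be logarithmically far apart, and each resonant state between two others increases the distance required. For polynomially small gaps, the excluded configurations have vanishing probability, so the constraint is invisible at leading order in the level statistics. It nevertheless changes the correlation of the intensities by an amount of order one. For gaps $e^{-d/\beta}$, it removes a finite fraction of the configurations, and the fraction that remains is the Vandermonde factor.

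The results concern a fixed number of bulk levels. They are conditional on the levels, except for Theorem 1(c), and we have not evaluated the prefactor $\mathcal C(y)$ itself. The restriction $\ell=o(\alpha)$ in Eq. (6) comes from the accuracy of the drift in Lemma 3.

Equations (3) and (6) do not involve $\beta$. We expect them to hold for homogeneous chains at weak disorder as well. Our proof does not cover that case, since it uses the independence of levels and weights in the β-ensemble.
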